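# Fill and Removal in Causal DAGs via Ordinary Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a variable is marginalized out of a directed acyclic graph (DAG) model, the undirected independence graph of the remaining variables can gain or lose edges. Squires, Amaniampong and Uhler showed that the edges gained are exactly those created by vertex elimination. They also showed that edges are lost only if the variable has no remaining descendant, and gained only if it has one. We give a single short proof of all three statements, for every DAG and every set of remaining variables. It compares connected components in three subgraphs of the DAG, and rests on the observation that the largest of the three always equals one of the other two. The proof starts from the definition of d-separation and assumes no other result.

## 1 Introduction

Learning a causal DAG from conditional independence information is NP-hard in general (Chickering et al., 2004). It becomes easy once a topological order is known, so many methods search for an order first (see Raskutti and Uhler, 2018). The *Removal-Fill-Degree* (RFD) algorithm of Squires et al. (2020) builds one backwards. It tentatively marginalizes each remaining variable and records which edges of the undirected independence graph appear (*fill*) and which disappear (*removal*).

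The main theoretical result of that paper consists of its Propositions 1–3, which we state together as Theorem 1. They identify the fill edges and show what fill and removal reveal about the position of a variable in the order. The original proof treats four implications separately. In each, it follows the colliders of a d-connecting path, and their descendants, while the conditioning set changes.

**Comparing subgraphs.** We first replace d-connection by ordinary connectivity in a pruned copy of the DAG. This criterion is known (Darwiche, 2009), and we include its short proof. For a given pair of nodes, one pruned graph decides adjacency before marginalizing a node $k$, a second decides adjacency afterwards, and a third decides adjacency after vertex elimination. The third contains the other two. It equals the first if $k$ has no remaining descendant, and it equals the second otherwise. All three statements can be read off from this comparison, which is the contribution of this note.

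**Organization of the paper.** Section 2 fixes notation and describes earlier work. Section 3 contains the whole proof. Section 4 recalls the RFD algorithm and, for completeness, derives its runtime bounds. Section 5 compares the proof with other routes to the theorem.

## 2 Background and Related Work

**DAGs and d-connection.** Throughout, $\mathcal D$ is a DAG on $[p]=\{1,\dots,p\}$. An edge $u\to v$ has *tail* $u$ and *head* $v$. The set $\operatorname{de}(v)$ of *descendants* of $v$ consists of the nodes reachable from $v$ by a directed path of positive length. The set $\operatorname{an}(S)$ consists of $S$ and all nodes with a descendant in $S$.

A *path* has no repeated nodes and may traverse edges in either direction. Two nodes are *connected* in a subgraph if some path of that subgraph joins them. An interior node of a path is a *collider* if it is the head of both of its edges on the path, and a *non-collider* otherwise. For $i,j\notin S$, a path from $i$ to $j$ is *d-connecting given $S$* if its non-colliders lie outside $S$ and its colliders lie in $\operatorname{an}(S)$ (Pearl, 1988).

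**Criteria for d-separation.** Lauritzen et al. (1990) reduced d-separation to separation in the moral graph of an ancestral set. Darwiche (2009, Chapter 4) gives a variant without moralization: restrict to the ancestral set, delete the edges leaving the conditioning set, and test connectivity. Proposition 1 below is this variant. Its proof uses the standard device of rerouting a path at a collider; see, for instance, Cohen and Parmentier (2019, Lemma 1).

**Marginalization and elimination.** *Eliminating* a node of an undirected graph means joining all pairs of its neighbors and then deleting it (Rose, 1972). Apart from Squires et al. (2020), the closest work is that of Forré and Mooij (2017, Lemmas 2.5.9 and 2.5.10). For directed graphs with hyperedges, they show that marginalizing and then moralizing gives a subgraph of what is obtained in the opposite order, and they characterize equality when one node is marginalized. The relation between $\mathcal A$ and $\mathcal E$ in our proof is of the same kind. Updates of Markov boundaries after deleting a variable also play a central role in recursive causal discovery (Mokhtarian et al., 2025).

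## 3 Theoretical Results

The first two definitions are those of Squires et al. (2020). The set $\mathcal V\subseteq[p]$ is arbitrary, and in particular need not be ancestral. We abbreviate $\mathcal V\setminus\{k\}$ to $\mathcal V\setminus k$.

**Definition 1.** The *moral subgraph* $\mathcal M_{\mathcal V}$ is the undirected graph on $\mathcal V$ in which distinct nodes $i,j$ are adjacent, written $i\sim_{\mathcal V}j$, when some path of $\mathcal D$ between them is d-connecting given $\mathcal V\setminus\{i,j\}$.

**Definition 2.** Let $k\in\mathcal V$, and let $\mathcal M_{\mathcal V}[\mathcal V\setminus k]$ be the subgraph of $\mathcal M_{\mathcal V}$ induced on $\mathcal V\setminus k$. The *fill edges* and *removed edges* of $k$ are

$$
\mathcal F(\mathcal V,k)=\mathcal M_{\mathcal V\setminus k}\setminus\mathcal M_{\mathcal V}[\mathcal V\setminus k],
\qquad
\mathcal R(\mathcal V,k)=\mathcal M_{\mathcal V}[\mathcal V\setminus k]\setminus\mathcal M_{\mathcal V\setminus k}.
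$$

Their numbers are the *fill score* $F(\mathcal V,k)$ and the *removal score* $R(\mathcal V,k)$. The node $k$ is *maximal* in $\mathcal V$ if $\operatorname{de}(k)\cap\mathcal V=\emptyset$.

**Example 1.** Take $\mathcal V=\{1,2,3\}$ and $k=2$. For the DAG $1\to2\to3$, the pair $1-3$ is a fill edge. For the DAG $1\to2\leftarrow3$, it is a removed edge.

**Pruned graphs.** We next discard edges that a d-connecting path could not use.

**Definition 3.** For $T\subseteq\mathcal V$, let $\mathcal G_{\mathcal V}(T)$ be the subgraph of $\mathcal D$ that keeps all nodes, and keeps the edge $u\to v$ exactly when

$$
u\notin\mathcal V\setminus T\qquad\text{and}\qquad v\in\operatorname{an}(\mathcal V).
$$

We write $\mathcal G_{\mathcal V}(ij)$ for $\mathcal G_{\mathcal V}(\{i,j\})$, and similarly for triples.

**Proposition 1** (pruning criterion). *For distinct $i,j\in\mathcal V$, we have $i\sim_{\mathcal V}j$ if and only if $i$ and $j$ are connected in $\mathcal G_{\mathcal V}(ij)$.*

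*Proof.* Put $S=\mathcal V\setminus\{i,j\}$ and $\mathcal G=\mathcal G_{\mathcal V}(ij)$.

Consider an edge of a path from $i$ to $j$ that is d-connecting given $S$. Its tail is an endpoint or a non-collider, so it lies outside $S$. Following the arrows along the path from this edge leads to an endpoint or a collider, so its head lies in $\operatorname{an}(\mathcal V)$. Hence the path lies in $\mathcal G$.

Conversely, among the paths from $i$ to $j$ in $\mathcal G$, choose $\gamma$ to minimize the sum of $|\operatorname{de}(c)|$ over its colliders $c$. Each non-collider is the tail of an edge of $\mathcal G$, so it lies outside $S$. Suppose that a collider $c$ lies outside $\operatorname{an}(S)$. Since $c\in\operatorname{an}(\mathcal V)$, there is a directed path from $c$ to $i$ or $j$. This path avoids $S$, so it lies in $\mathcal G$. Follow it until it first returns to $\gamma$, say at $u$, and substitute it for the segment of $\gamma$ between $c$ and $u$. On the new path $c$ is not a collider, and the only possible new collider is $u$. As $|\operatorname{de}(u)|<|\operatorname{de}(c)|$, this contradicts the choice of $\gamma$. Hence $\gamma$ is d-connecting given $S$. ∎

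**Fill, removal and maximal nodes.** Parts (a), (b) and (c) below are Propositions 1, 2 and 3 of Squires et al. (2020).

**Theorem 1.** *Let $k\in\mathcal V\subseteq[p]$.*

*(a) The fill edges of $k$ are exactly the pairs of distinct neighbors of $k$ in $\mathcal M_{\mathcal V}$ that are not adjacent in $\mathcal M_{\mathcal V}$.*

*(b) If $R(\mathcal V,k)>0$, then $k$ is maximal in $\mathcal V$.*

*(c) If $F(\mathcal V,k)>0$, then $k$ is not maximal in $\mathcal V$.*

*Proof.* Let $\mathcal B=\mathcal M_{\mathcal V}[\mathcal V\setminus k]$ and $\mathcal A=\mathcal M_{\mathcal V\setminus k}$ be the graphs before and after marginalization. Let $\mathcal E$ be the result of eliminating $k$ from $\mathcal M_{\mathcal V}$. For distinct $i,j\in\mathcal V\setminus k$, we claim that

$$
\begin{aligned}
i-j\in\mathcal B&\iff i,j\text{ are connected in }\mathcal G_{\mathcal V}(ij),\\
i-j\in\mathcal A&\iff i,j\text{ are connected in }\mathcal G_{\mathcal V\setminus k}(ij),\\
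i-j\in\mathcal E&\iff i,j\text{ are connected in }\mathcal G_{\mathcal V}(ijk).
\end{aligned}
$$

The first two lines are Proposition 1. In the third, the left side means that $i\sim_{\mathcal V}j$ or $i\sim_{\mathcal V}k\sim_{\mathcal V}j$. This implies the right side, because $\mathcal G_{\mathcal V}(ijk)$ contains $\mathcal G_{\mathcal V}(ij)$, $\mathcal G_{\mathcal V}(ik)$ and $\mathcal G_{\mathcal V}(kj)$. Conversely, take a path from $i$ to $j$ in $\mathcal G_{\mathcal V}(ijk)$. If it avoids $k$, it lies in $\mathcal G_{\mathcal V}(ij)$. Otherwise it splits at $k$ into a path avoiding $j$ and a path avoiding $i$, which lie in $\mathcal G_{\mathcal V}(ik)$ and $\mathcal G_{\mathcal V}(kj)$ respectively. This proves the claim.

By Definition 3, the third pruned graph in the display contains the other two. There are two cases.

- If $k$ is maximal, no edge leads from $k$ into $\operatorname{an}(\mathcal V)$, so the third graph equals the first. Thus $\mathcal A\subseteq\mathcal E=\mathcal B$. There are no fill edges, which proves (c).
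- If $k$ is not maximal, then $\operatorname{an}(\mathcal V)=\operatorname{an}(\mathcal V\setminus k)$, so the third graph equals the second. Thus $\mathcal B\subseteq\mathcal E=\mathcal A$. There are no removed edges, which proves (b).

In both cases $\mathcal A\setminus\mathcal B=\mathcal E\setminus\mathcal B$, which is (a). ∎

Neither (b) nor (c) has a converse. For the DAG $1\to2$ with $\mathcal V=\{1,2\}$, all scores vanish, although one node is maximal and the other is not.

The next example shows why subgraphs are easier to compare than individual d-connecting paths.

**Example 2.** Let $\mathcal D$ consist of the path $i\to k\leftarrow a\to j$ and the edge $k\to j$, and let $\mathcal V=\{i,j,k\}$. The node $k$ is not maximal, so the adjacency $i-j$ survives its marginalization. The path just named does not survive: it is d-connecting given $\{k\}$ but not given $\emptyset$. It does, however, lie in both $\mathcal G_{\mathcal V}(ij)$ and $\mathcal G_{\mathcal V\setminus k}(ij)$, so the proof of Theorem 1 needs no extra case.

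## 4 Method

Theorem 1 explains the selection rule of RFD: positive removal proves that a node is maximal, and positive fill proves that it is not. We recall the algorithm of Squires et al. (2020).

Given the remaining set $\mathcal V$ and a depth $w\ge1$, the subroutine `RFDStep` maintains a list of sequences of distinct nodes, starting with the empty sequence. In each round it replaces every sequence $\sigma$ by certain extensions $(\sigma,k)$ with $k\in\mathcal V\setminus\sigma$. The node $k$ ranges over the maximizers of $R(\mathcal V\setminus\sigma,k)$ if the maximum is positive, and over the minimizers of $F(\mathcal V\setminus\sigma,k)$ otherwise.

The search ends after $w$ rounds, after a round that finds a positive removal score, or when no nodes are left. It returns a sequence whose last node has the largest removal score, breaking ties in favor of smaller degree. RFD deletes the returned nodes and repeats, and the order of deletion is the reverse of the estimated causal order. With data, all scores are computed from estimated moral subgraphs.

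### 4.1 Runtime

The following bounds are Proposition 4 and Corollary 1 of Squires et al. (2020). They do not depend on Theorem 1. The argument is their direct count, and we claim no simplification of it. As in their statement, the initial estimate from the $n$ samples is taken as given.

**Proposition 2.** *If the estimated graph can be updated in time $f(n,p)$ when one node is marginalized, then `RFDStep` runs in time $O(p^w(p^2+f(n,p)))$ and RFD runs in time $O(p^{w+1}(p^2+f(n,p)))$.*

*Proof.* Round $\ell$ scores at most $p^\ell$ extensions, and $p+\dots+p^w\le 2p^w$ for $p\ge2$. Each extension requires one update and one comparison of two adjacency matrices, at a cost of $O(f(n,p)+p^2)$. Every call to `RFDStep` deletes a node, so there are at most $p$ calls. ∎

For Gaussian data and the estimator that thresholds partial correlations, Appendix A gives $f(n,p)=O(p^2)$.

**Corollary 1.** *With this estimator, `RFDStep` runs in time $O(p^{w+2})$ and RFD runs in time $O(p^{w+3})$.*

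## 5 Discussion

In the proof above, colliders occur only in Proposition 1, which involves one conditioning set and no marginalized node. The rest consists of splitting a path at $k$ and checking two equalities of edge sets. This replaces the four collider analyses of the original proof.

It also settles two points that the original proof passes over. First, a concatenation of two d-connecting paths may repeat nodes. Here we need only that ordinary connectivity is transitive. Second, the descendant used to keep a collider open may be an endpoint of the path, and hence outside the conditioning set, as in Example 2. Here that possibility is dealt with once, in Proposition 1.

Other routes to Theorem 1 need more preparation. The moralization criterion of Lauritzen et al. (1990) could replace Proposition 1, but proving it requires the same rerouting together with a translation between paths of the DAG and paths of a moral graph. A derivation from the lemmas of Forré and Mooij (2017) requires a larger class of graphs, a marginalization operation on that class, and a proof that the operation preserves separation. An argument through Gaussian precision matrices requires a distribution whose conditional independencies are exactly the d-separations. The present proof uses only subgraphs of the given DAG.

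## References

D. M. Chickering, D. Heckerman and C. Meek (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 5, 1287–1330.

V. Cohen and A. Parmentier (2019). Two generalizations of Markov blankets. arXiv:1903.03538.

A. Darwiche (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press.

P. Forré and J. M. Mooij (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20(5), 491–505.

E. Mokhtarian, S. Elahi, S. Akbari and N. Kiyavash (2025). Recursive causal discovery. *Journal of Machine Learning Research* 26(61), 1–65.

J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

G. Raskutti and C. Uhler (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7(1), e183.

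D. J. Rose (1972). A graph-theoretic study of the numerical solution of sparse positive definite systems of linear equations. In *Graph Theory and Computing*, 183–217. Academic Press.

C. Squires, J. Amaniampong and C. Uhler (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.

## Supplementary Material

### A The Gaussian update

Let $\Sigma$ be the sample covariance matrix, assumed positive definite. With each remaining set $\mathcal V$ in the search, store $\Theta=(\Sigma_{\mathcal V,\mathcal V})^{-1}$. The first inversion takes $O(p^3)$ arithmetic operations, which is within the bounds of Corollary 1. To marginalize $k$, form the usual Schur complement

$$
\Theta'_{ij}=\Theta_{ij}-\frac{\Theta_{ik}\Theta_{kj}}{\Theta_{kk}}.
$$

The right side vanishes at $j=k$. Hence, for $i,l\in\mathcal V\setminus k$,

$$
\sum_{j\in\mathcal V\setminus k}\Theta'_{ij}\Sigma_{jl}
=\delta_{il}-\frac{\Theta_{ik}}{\Theta_{kk}}\,\delta_{kl}=\delta_{il}.
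$$

So $\Theta'$, restricted to $\mathcal V\setminus k$, is the inverse needed for the next step. The estimator decides each adjacency by thresholding the absolute value of the partial correlation $-\Theta'_{ij}/\sqrt{\Theta'_{ii}\Theta'_{jj}}$. The update and the test each take constant time per pair, so $f(n,p)=O(p^2)$.
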